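# On the Projection Accuracy Required for Nonconvex Optimization under a Dual Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothed proximal augmented Lagrangian method (ALM) reaches an $\epsilon$-stationary solution of a smooth nonconvex problem with linear equalities and a convex set constraint in $\mathcal O(1/\epsilon^2)$ iterations, provided that a dual error bound holds and projections are exact. We determine, up to an absolute constant, the projection error that polynomial-time methods can tolerate. We consider normalized problems that satisfy the Slater condition and a global dual error bound whose constant $\sigma$ lies between an absolute constant and $\epsilon^{-0.49}$. The set is accessed only through projections with an adversarial Euclidean error $\delta$. If $\delta\le c\epsilon/\sigma$, the smoothed proximal ALM needs $\mathcal O(\sigma^2/\epsilon^2)$ iterations. If $\delta\ge C\sqrt k\,\epsilon/\sigma$ for a fixed integer $k$, every randomized algorithm needs $\exp(\Omega(\log^k(1/\epsilon)))$ queries. If $\delta\ge C\sqrt{\log(1/\epsilon)}\,\epsilon/\sigma$, it needs $\exp(\epsilon^{-\Omega(1)})$ queries. The hard instances have polynomial dimension, a known quadratic objective, and a single smooth convex inequality.

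## 1. Introduction

We study the problem

$$
\text{minimize}\ \ f(x)\qquad\text{subject to}\ \ Ax=b,\ \ x\in\mathcal X, \tag{1.1}
$$

where $A\in\mathbb R^{m\times n}$, the set $\mathcal X$ is compact and convex, and $f$ is smooth but possibly nonconvex. Zhang, Pu and Luo [17] asked whether first-order methods can solve (1.1) as fast as an unconstrained problem. They obtained the unconstrained rate $\mathcal O(1/\epsilon^2)$ for sets described by smooth convex inequalities, under the Slater and constant rank conditions. Their key tool is a homogeneous dual error bound.

Their method projects exactly onto $\mathcal X$ in every iteration. For nonlinear inequalities this is often impractical, as Liu, Lin and Xu [9] point out, so the projection is computed to some accuracy $\delta$. Without the equality constraint this costs little, because $\delta$ of order $\epsilon$ suffices. We ask how small $\delta$ must be for (1.1), and whether additional iterations can compensate for a larger error.

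### 1.1. Existing Algorithms for Problem (1.1)

**Exact oracles.** Zhang and Luo introduced the smoothed proximal ALM for boxes [15] and extended it to polyhedra [16]. Without an error bound, penalty methods attain $\tilde{\mathcal O}(\epsilon^{-2.5})$ under the Slater condition [8]. Lower bounds for affinely constrained composite problems appear in [9]. The deterministic complexity of the related nonconvex–concave game stationarity problem is $\Theta(\epsilon^{-2.5})$ [10]. All these bounds are polynomial.

**Inexact oracles.** For convex problems, inexact proximal steps and gradients are studied in [11, 12, 3]. Thresholds on the relative error tolerated by particular descent–ascent methods are given in [14]. Superpolynomial lower bounds are known for erroneous function values [13, 6]. We know of no published superpolynomial lower bound for (1.1) with inexact projections.

### 1.2. Error Bound Analysis

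A dual error bound controls the error in a proximal subproblem by $\sigma$ times the residual of $Ax=b$. It holds globally for polyhedra [16] and near the stationary set under the assumptions of [17]. So far it has served as a sufficient condition in the analysis of particular methods. It suggests that an error $\delta$ in the residual becomes an error $\sigma\delta$ in stationarity, but it does not say that a better algorithm must suffer this loss.

### 1.3. Our Contribution

For the class of problems described in the abstract, we prove that the loss is unavoidable and that the transition is abrupt. Below $\delta\asymp\epsilon/\sigma$, the single-loop method keeps its rate (Theorem 1). A constant factor above it, no algorithm is polynomial (Theorem 2).

The lower bound is the main result. It applies even when $\sigma$ is a fixed constant, so that exact projections would give $\mathcal O(1/\epsilon^2)$ iterations. It rules out every complexity bound of the form $\varphi(\sigma\delta/\epsilon)\cdot\mathrm{poly}(n,1/\epsilon)$, whatever the function $\varphi$. The constant of the dual error bound is therefore a condition number of the problem class for all polynomial-time methods.

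The proof hides a long chain of coordinates behind random directions, as in [2]. Long hidden paths also underlie the lower bounds for fixed points in [5]. Here the difficulty is that the same instance must be easy with exact projections and must satisfy a global error bound. We achieve this with a tree whose constraints are merged by a binary counter, in the manner of the data structures of Bentley and Saxe [1].

## 2. Main Result

### 2.1. Notations

- $\|\cdot\|$ is the Euclidean norm, $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$, and $N_{\mathcal X}$ is the normal cone.
- $c$ and $C$ denote positive absolute constants that may change from line to line. Constants with a subscript are fixed.

### 2.2. Stationary Solutions and Inexact Oracles

**Definition 1.** A point $x\in\mathcal X$ is *$\epsilon$-stationary* if $\|Ax-b\|\le\epsilon$ and $\operatorname{dist}(0,\nabla f(x)+A^Ty+N_{\mathcal X}(x))\le\epsilon$ for some $y$. An *$\epsilon$-solution* is a point within distance $\epsilon$ of an $\epsilon$-stationary point.

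The first notion is that of [17]. The second is needed because an inexact method cannot land exactly on the boundary of $\mathcal X$.

**Definition 2.** A *$\delta$-oracle* answers each query $q\in\mathbb R^n$ with vectors $\tilde\nabla f(q)$ and $\tilde{\mathcal P}(q)$ within distance $\delta$ of $\nabla f(q)$ and $\mathcal P_{\mathcal X}(q)$, respectively.

An algorithm knows $A$ and $b$, and it learns about $\mathcal X$ only through the oracle. It may use randomness, queries of any norm, and unlimited computation.

### 2.3. Assumptions

**Assumption 1.**

1. $\mathcal X$ is a closed convex subset of the unit ball, and $\|A\|\le1$.
2. $\nabla f$ is $1$-Lipschitz on $\mathbb R^n$, and $\|\nabla f\|\le1$ on $\mathcal X$.
3. (Slater) $b+r\in A\mathcal X$ for every $r\in\operatorname{Range}(A)$ with $\|r\|\le1/8$.

Define

$$
K(x,z;y)=f(x)+y^T(Ax-b)+\tfrac32\|x-z\|^2 .
$$

This is the function of [17] with $p=3$ and $\gamma=0$. Let $x(y,z)$ minimize $K(\cdot,z;y)$ over $\mathcal X$, and let $x(z)$ minimize it over $\mathcal X\cap\{Ax=b\}$.

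**Assumption 2 (Dual Error Bound).** For all $y$ and all $\|z\|\le2$,

$$
\|x(y,z)-x(z)\|\le\sigma\|Ax(y,z)-b\|.
$$

We take $\sigma\ge1$ and write $\sigma=\infty$ when no such bound is assumed.

### 2.4. The Smoothed Proximal ALM

Put $\bar\sigma=\min\{\sigma,\epsilon^{-1/2}\}$. Let $\mu=0$ if $\sigma\le\epsilon^{-1/2}$, and let $\mu=\epsilon/640$ otherwise.

**Algorithm 1.** Start from $x^0=z^0=0$ and $y^0=0$. For $t=0,\dots,T-1$, set

$$
\begin{aligned}
y^{t+1}&=y^t+\alpha(Ax^t-b-\mu y^t),\\
x^{t+1}&=\tilde{\mathcal P}\Big(x^t-\tfrac15\big(\tilde\nabla f(x^t)+A^Ty^{t+1}+3(x^t-z^t)\big)\Big),\\
z^{t+1}&=z^t+\beta(x^{t+1}-z^t).
\end{aligned}
$$

Return the $x^t$ that minimizes $\hat V_t=\|x^{t+1}-x^t\|^2+\|y^{t+1}-y^t\|^2+\|x^t-z^t\|^2/\bar\sigma^2$.

For $\mu=0$ this is the method of [15–17]. The damping $\mu>0$ comes from [4, 7].

### 2.5. Complexity Results

**Theorem 1.** There are absolute constants $\alpha,c,C>0$ with the following property. Suppose Assumptions 1 and 2 hold, $0<\epsilon<1$, and $\delta\le c\epsilon/\bar\sigma$. Then Algorithm 1 with $\beta=\alpha^2/\bar\sigma^2$ and $T\ge C\bar\sigma^2/\epsilon^2$ returns an $\epsilon$-solution.

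**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $\sigma\ge C$ and $\epsilon>0$, and let the integers $k,D$ and the error $\delta$ satisfy

$$
1\le k\le D\le c\log\frac1{\sigma^2\epsilon},\qquad \delta\ge C\sqrt k\,\frac\epsilon\sigma .
$$

Consider any randomized algorithm that makes at most

$$
2^{\binom D1+\binom D2+\dots+\binom Dk}
$$

queries. There are an instance of dimension $\mathcal O(\epsilon^{-22})$ satisfying Assumptions 1 and 2, and a $\delta$-oracle for it, on which the algorithm returns an $\epsilon$-solution with probability at most $1/10$. Moreover:

1. $f$ is quadratic, and $f,A,b$ are known to the algorithm.
2. $\mathcal X=\{h\le0\}$ for one convex function $h$ with Lipschitz gradient. The Slater condition holds, and the active constraint gradients are linearly independent at every feasible point.
3. $\tilde{\mathcal P}$ is a fixed map with values in $\mathcal X$.

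By item 2, the hard instances satisfy all the assumptions of [17]. Taking $D$ as large as allowed, and then $k$ fixed or $k=D$, gives the following.

**Corollary 1.** Suppose $C\le\sigma\le\epsilon^{-0.49}$. As $\epsilon\to0$, the worst-case number of queries needed to find an $\epsilon$-solution under Assumptions 1 and 2 is:

| Oracle error | Number of queries |
|---|---|
| $\delta\le c\,\epsilon/\sigma$ | $\mathcal O(\sigma^2/\epsilon^2)$ |
| $\delta\ge C\sqrt k\,\epsilon/\sigma$, for fixed $k\ge2$ | at least $\exp(\Omega(\log^k(1/\epsilon)))$ |
| $\delta\ge C\sqrt{\log(1/\epsilon)}\,\epsilon/\sigma$ | at least $\exp(\epsilon^{-\Omega(1)})$ |

Any exponent below $1/2$ can replace $0.49$. By Theorem 1, no exponent above $1/2$ can.

**Remark 1.** For large $\sigma$, the obstacle is the search and not the verification. Suppose $\delta\le c\epsilon$. A logarithmic number of projected gradient steps gives $x(y,z)$ to accuracy $\mathcal O(\delta)$. This suffices to test whether $x(y,z)-z$ and $Ax(y,z)-b$ are small, so a search over a grid of pairs $(y,z)$ finds an $\epsilon$-solution.

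**Remark 2.** Theorem 2 concerns adversarial errors measured in distance. It does not cover methods that can evaluate $h$ itself, and the Lipschitz constant of $\nabla h$ in our instances is $\mathcal O(1/\epsilon)$. We do not prove matching upper bounds for the last two rows of the table.

## 3. Convergence Analysis

This section adapts the potential function argument of [15–17] to inexact oracles.

### 3.1. The Potential Function

Define

$$
d(y,z)=\min_{x\in\mathcal X}K(x,z;y)-\frac\mu2\|y\|^2,\qquad
P(z)=\min_{x\in\mathcal X}\Big\{f(x)+\frac32\|x-z\|^2+\frac{\|Ax-b\|^2}{2\mu}\Big\}.
$$

For $\mu=0$, the last term is read as the constraint $Ax=b$. Let $x_\mu(z)$ be the minimizer defining $P(z)$.

The function $K$ is $2$-strongly convex in $x$. Hence $x(y,z)$ is $\frac12$-Lipschitz in $y$, and both $x(y,z)$ and $x_\mu(z)$ are $\frac32$-Lipschitz in $z$. By Danskin's theorem,

$$
\nabla_yd=R(y,z):=Ax(y,z)-b-\mu y,\qquad \nabla_zd=3(z-x(y,z)),\qquad \nabla P=3(z-x_\mu(z)).
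$$

We use the potential

$$
\phi^t=\|x^t-x(y^t,z^t)\|^2+2P(z^t)-d(y^t,z^t).
$$

Since $d\le P$, we have $\phi^t\ge\min_{\mathcal X}f$. Also $\phi^0\le\min_{\mathcal X}f+C$. All iterates satisfy $\|z^t\|\le1+\delta\le2$.

**Lemma 1.** If $\|z\|\le2$, then $\|x(y,z)-x_\mu(z)\|\le9\bar\sigma\|R(y,z)\|$ and $\|Ax_\mu(z)-b\|\le\epsilon/2$.

*Proof.* For $\mu=0$ this is Assumption 2. Let $\mu>0$, and put $r=Ax_\mu(z)-b$ and $\bar y=r/\mu$. Then $x_\mu(z)=x(\bar y,z)$, and strong convexity gives

$$
2\|x(y,z)-x_\mu(z)\|^2\le-(y-\bar y)^T\big(R(y,z)+\mu(y-\bar y)\big)\le\frac{\|R(y,z)\|^2}{4\mu}.
$$

This is the first claim. If $r\ne0$, some point of $\mathcal X$ has residual $-r/(8\|r\|)$. A convex combination of that point with $x_\mu(z)$ is feasible and lies within $16\|r\|$ of $x_\mu(z)$. The function $f+\frac32\|\cdot-z\|^2$ is $10$-Lipschitz on $\mathcal X$. Hence $\|r\|^2/(2\mu)\le160\|r\|$, which gives $\|r\|\le\epsilon/2$. ∎

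### 3.2. Sufficient Decrease of the Potential Function

At iteration $t$, write $e=x^t-x(y^t,z^t)$, $R=R(y^t,z^t)$ and $Z=z^t-x(y^t,z^t)$. Let $V_t=\|e\|^2+\|R\|^2+\|Z\|^2/\bar\sigma^2$.

**Lemma 2.** If $\alpha$ is a small enough absolute constant, then $\phi^t-\phi^{t+1}\ge\alpha^2V_t-C\delta^2$.

*Proof.* Let $\Delta y$ and $\Delta z$ be the increments, so that $\Delta y=\alpha(R+Ae)$. The exact primal step is a $\frac35$-contraction with fixed point $x(y^{t+1},z^t)$. Thus

$$
\|x^{t+1}-x(y^{t+1},z^t)\|\le\tfrac35\|x^t-x(y^{t+1},z^t)\|+2\delta. \tag{3.1}
$$

It follows that $\Delta z=\beta(\bar e-Z)$ with $\|\bar e\|\le\|e\|+\|\Delta y\|+2\delta$, and that

$$
\|x^{t+1}-x(y^{t+1},z^{t+1})\|^2\le\tfrac12\|e\|^2+C(\|\Delta y\|^2+\|\Delta z\|^2+\delta^2).
$$

The function $2P-d$ has a $C$-Lipschitz gradient. At $(y^t,z^t)$ this gradient is $\big(-R,\ 3Z+6(x(y^t,z^t)-x_\mu(z^t))\big)$. By Lemma 1 and Young's inequality, $2P-d$ changes by at most

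$$
-\tfrac\alpha2\|R\|^2+\tfrac\alpha2\|e\|^2-2\beta\|Z\|^2+C\beta\big(\bar\sigma^2\|R\|^2+\|\bar e\|^2\big)+C(\|\Delta y\|^2+\|\Delta z\|^2).
$$

Add the two estimates and use $\beta\bar\sigma^2=\alpha^2$. For small $\alpha$,

$$
\phi^{t+1}-\phi^t\le-\tfrac14\|e\|^2-\tfrac\alpha4\|R\|^2-\beta\|Z\|^2+C\delta^2.\qquad∎
$$

**Proof of Theorem 1.** Summing Lemma 2 gives $\min_tV_t\le C(1/T+\delta^2)$. By (3.1) and $\Delta y=\alpha(R+Ae)$, we have $\hat V_t\le C(V_t+\delta^2)$ and $V_t\le C(\hat V_t+\delta^2)$. The returned index therefore satisfies $V_t\le C(1/T+\delta^2)$. For suitable constants in the theorem, this is at most $(\epsilon/(18\bar\sigma))^2$.

Let $\hat x=x(y^t,z^t)$. Then $3Z\in\nabla f(\hat x)+A^Ty^t+N_{\mathcal X}(\hat x)$ and $\|3Z\|\le\epsilon$. Lemma 1 gives $\|A\hat x-b\|\le\epsilon$. Finally, $\|x^t-\hat x\|=\|e\|\le\epsilon$. ∎

## 4. Lower Bound Analysis

The hard instance is built on a binary tree, with one constraint for each node. A method that knows the constraint of a node can skip the subtree below it. The oracle conceals that constraint until the subtree has been traversed.

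The dual error bound forces each effective violation to have a residual of order $\epsilon/\sigma$. Only $\mathcal O(k)$ violations can then be concealed at once, which seems to limit the height of the tree to $\mathcal O(k)$. We avoid this limit by giving the edges different lengths. Traversing a long edge releases earlier constraints and replaces them by one constraint with the same residual and a larger multiplier.

### 4.1. The Tree

Let $\mathcal T$ be the set of integers $1\le I<2^D$ with at most $k$ ones in binary. Let $2^{o(I)}$ be the largest power of two dividing $I$. Concatenate the blocks $(0,1,\dots,o(I))$ for $I\in\mathcal T$ in increasing order, obtaining a sequence $r_1,\dots,r_H$. Then

$$
\binom D1+\dots+\binom Dk\le H\le D2^D .
$$

Call $r_l$ the *rank* of level $l$. Let $l^+$ be the first later level of rank $r_l+1$, or $H+1$ if there is none. Note that $r_{l+1}\le r_l+1$.

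**Lemma 3.** For each $l'\le H$, at most two levels $l$ have $l^+=l'$. For each $l'\le H+1$, at most $k+1$ levels satisfy $l<l'\le l^+$.

*Proof.* If $l$ is not last in its block, then $l^+=l+1$. If $l$ is last in block $I$, then $l^+$ lies in block $I+2^{o(I)}$, because this integer has no more ones than $I$. Here we regard level $H+1$ as block $2^D$.

A level of rank $r+1$ in block $I'$ can thus equal $l^+$ only for its predecessor and for the last level of block $I'-2^r$. This proves the first claim.

Now let $l'$ lie in block $I'$. The last level $l$ of block $I$ satisfies $l<l'\le l^+$ only if $I<I'\le I+2^{o(I)}$. Such an $I$ arises from $I'-1$ by erasing low-order bits, so it is determined by its number of ones. There are at most $k$ such blocks. The only other candidate is $l=l'-1$. ∎

Take the complete binary tree of height $H$, and let $J$ be its set of nonroot nodes. Let $\omega\ge80$ be an absolute constant fixed below, and put $L=100\omega^D$. For a node $j$ at depth $l$, define

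$$
L_j=100L\omega^{r_l},\qquad S(j)=\{\text{descendants of }j\text{ at depth }l^+\}.
$$

The set $S(j)$ is empty if $l^+=H+1$. We have $100L\le L_j\le L^2$, and $L_i=\omega L_j$ for $i\in S(j)$. Each node belongs to at most two sets $S(j)$.

### 4.2. The Base Function

Each $j\in J$ has an *advance* variable $a_j\in[0,L_j]$ and an *exit* variable $e_j\in[0,L]$. A hat denotes a variable divided by its upper bound, and $\hat a_{\rm root}=1$.

Order the variables by depth-first traversal: $a_j$, then the left subtree, then the right subtree, then $e_j$. This gives a vector $\xi\in\mathbb R^N$ with $N=2|J|>2^H$. Its last coordinate is the exit variable of the right child of the root. For a number $B$ fixed below, let

$$
\mathcal D=\{\xi\text{ in the box}:\ \hat a_j\le\hat a_{{\rm parent}(j)}\text{ for all }j,\ \ \|\xi\|_1\le B\}.
$$

**Gates.** Fix a nondecreasing $C^2$ function $\chi$ with $\chi=0$ on $(-\infty,0.9]$ and $\chi=1$ on $[1,\infty)$. Give each variable $\xi_i$ a gate $G_i(\xi)$:

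| Variable | Gate |
|---|---|
| $a_j$, where $j$ is the left child of $v$ | $\chi(\hat a_v)$ |
| $a_j$, where $j$ is the right child of $v$, with sibling $j'$ | $\chi(\hat a_v)\chi(\hat e_{j'})$ |
| $e_v$, where $v$ is a leaf | $\chi(\hat a_v)$ |
| $e_v$, where $v$ has right child $j$ | $\chi(\hat a_v)\chi(\hat e_j)$ |

For $i\ge2$, the gate $G_i$ vanishes unless $\hat\xi_{i-1}>0.9$. Put $\Gamma(\xi)=5\sum_iG_i(\xi)\xi_i$.

Each term of $\Gamma$ involves at most three variables, each variable occurs in at most four terms, and all upper bounds lie in $[L,L^2]$. Hence there is a constant $C_\Gamma\ge1$, depending only on $\chi$, such that $\nabla\Gamma$ is $C_\Gamma$-Lipschitz on the box and

$$
5G_i\le\partial_i\Gamma\le5+C_\Gamma\xi_i,\qquad \partial_i\Gamma=5G_i\ \text{ if }\hat\xi_i\le0.9, \tag{4.1}
$$

$$
\nabla\Gamma(\xi)^T\xi\le C_\Gamma\sum_{v:\ \hat a_v>0.9}L_v^+ . \tag{4.2}
$$

Here $L_v^+$ is the common value of $L_j$ for the children $j$ of $v$, or $L$ if $v$ is a leaf. The sum includes the root. Set $\omega=80C_\Gamma$, $M_0=C_\Gamma(\omega+2)$ and $M=10M_0$.

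**Loads.** Define

$$
Y_j(\xi)=L_j\Big(\hat a_j^2-\sum_{i\in S(j)}\hat a_i^2-\frac1{10}\Big)-e_j .
$$

Call $j$ *loaded* if $Y_j>0$ and *fully loaded* if $Y_j\ge1$. The derivatives of $Y_j$ are $2\hat a_j$ in $a_j$, $-1$ in $e_j$, and $-2\hat a_i/\omega$ in $a_i$ for $i\in S(j)$.

**Lemma 4.** Let $\xi\in\mathcal D$.

1. At most $10(k+1)$ nodes on any root-to-leaf path are loaded.
2. If $j$ is loaded, then $\nabla Y_j^T\xi\ge L_j/5$. Also $\sum_{j\text{ loaded}}(\nabla Y_j^T\Delta)^2\le18\|\Delta\|^2$ for all $\Delta$.
3. $\nabla\Gamma^T\xi\le\frac14\|\xi\|_1+M_0\big(L^2+\sum_{j\text{ fully loaded}}L_j\big)$.

*Proof.* (1) Let $p_l$ be the value of $\hat a^2$ at depth $l$ of the path, with $p_{H+1}=0$. This sequence is nonincreasing. A loaded node at depth $l$ has $p_l-p_{l^+}>1/10$. By Lemma 3, $\sum_l(p_l-p_{l^+})\le k+1$.

(2) We have $\nabla Y_j^T\xi=2Y_j+L_j/5+e_j$. A loaded node has $\sum_{i\in S(j)}\hat a_i^2\le1$, so $\|\nabla Y_j\|^2\le6$. Each variable occurs in at most three functions $Y_j$, which gives the second bound.

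(3) Let $W_1$ be the sum of $L_j$ over fully loaded nodes, and let $W_2$ be the sum of $L_j$ over nodes with $\hat a_j^2\ge1/3$. If $j$ is not fully loaded, then

$$
\sum_{i\in S(j)}\hat a_i^2\ge\hat a_j^2-\tfrac18. \tag{4.3}
$$

If in addition $\hat a_j^2\ge1/3$, then $\sum_{i\in S(j)}a_i\ge\omega L_j/5$. Hence $W_2\le W_1+10\|\xi\|_1/\omega$.

Consider the nonroot nodes $v$ in (4.2). Those with $L_v^+\le L_v$ contribute at most $W_2$. For the others, $L_v^+=\omega L_v$ and $S(v)$ consists of the two children. The fully loaded ones contribute at most $\omega W_1$. By (4.3), each remaining one has a child with $\hat a^2\ge1/3$, so these contribute at most $W_2$.

The sum in (4.2) is therefore at most $L^2+2W_2+\omega W_1$. The choice of $\omega$ and $M_0$ completes the proof. ∎

**The penalty.** Let $\theta(Y)=\min\{1,\max\{0,Y\}\}$ and $\rho(Y)=\int_0^Y\theta$. For $u\ge0$, define

$$
\Pi(u,Y)=\max_{y\ge0}\{\rho(Y)-\rho(Y-y)-uy\}=
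\begin{cases}\rho(Y)-uY+u^2/2,&u<\theta(Y),\\0,&u\ge\theta(Y).\end{cases}
$$

Then $\Pi\ge0$ and $\partial_Y\Pi=(\theta(Y)-u)_+$. For $u\in\mathbb R^J_+$, put

$$
F(\xi,u)=\|\xi\|_1-\Gamma(\xi)+M\sum_j\Pi(u_j,Y_j(\xi))+\tfrac12\|u\|_1 .
$$

On the box, $\|\xi\|_1$ is linear, and

$$
\nabla_\xi F=\mathbf 1-\nabla\Gamma+\sum_j\gamma_j\nabla Y_j,\qquad \gamma_j=M(\theta(Y_j)-u_j)_+ . \tag{4.4}
$$

For each $y\ge0$, the function $\sum_j\rho(Y_j(\xi)-y_j)$ has a $C$-Lipschitz gradient on the box. This follows from Lemma 4(2), whose proof uses only the box, and from the diagonal form of $\nabla^2Y_j$. By the maximum formula for $\Pi$, there is an absolute constant $\Lambda\ge2C_\Gamma+M+16$ such that $F+\frac\Lambda4\|\xi\|^2$ is jointly convex in $(\xi,u)$. Define

$$
\Phi(\xi,u)=F(\xi,u)+\tfrac\Lambda2\|\xi\|^2+1 .
$$

Since $\Gamma(\xi)\le5\xi_1+\frac{C_\Gamma}2\|\xi\|^2$, we have $\Phi\ge\frac12\|u\|_1$. Also $\Phi(0,0)=1$.

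### 4.3. The Hard Instance

Let $c_1\le1$ and $c_2$ be small absolute constants. The constant $c_1$ is fixed in Section 5, and $c_2$ is taken small enough for the estimates below. With suitable $c$ and $C$, the hypotheses of Theorem 2 give

$$
\sigma_0:=c_1\sigma\ge1,\qquad L^4\sigma^2\epsilon\le c_2. \tag{4.5}
$$

Set

$$
\eta=20\Lambda\epsilon,\qquad\kappa=\epsilon/\sigma_0,\qquad\tau=\epsilon^{10},\qquad B=200M_0L^2\sigma_0^2,\qquad n_0=\lceil\epsilon^{-22}\rceil .
$$

By (4.5), $B\le1/\epsilon$ and $H\le L\le1/\epsilon$.

Let $U\in\mathbb R^{n_0\times N}$ and $V\in\mathbb R^{n_0\times J}$ have unit columns. Call them *incoherent* if any two distinct columns of the same matrix have inner product at most $\tau$ in absolute value. In that case the Gram matrix of any $\epsilon^{-3}$ or fewer columns of $V$ has its eigenvalues in $[\frac12,2]$.

Write $x=(w,s,t)\in\mathbb R^{n_0}\times\mathbb R^{n_0}\times\mathbb R$. Let $\mathcal H(s)=\max_{\|\nu\|\le1}\{\nu^Ts-\frac\epsilon2\|\nu\|^2\}$ be the Huber function, so that $\nabla\mathcal H(s)=s/\max\{\epsilon,\|s\|\}$. Define

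$$
\psi(x)=\tfrac12\|w\|^2+\mathcal H(s),\qquad E(\xi,u)=(\eta U\xi,\ \kappa Vu,\ 0),
$$

$$
g(x)=\min_{\xi\in\mathcal D,\ u\ge0}\Big\{\frac{\eta^2}\Lambda\Phi(\xi,u)+\psi\big(x-E(\xi,u)\big)\Big\}. \tag{4.6}
$$

The instance is

$$
f(x)=\tfrac12t-\tfrac38\|w\|^2,\qquad Ax=s,\qquad b=0,\qquad \mathcal X=\{h\le0\},\qquad h(x)=g(x)+\tfrac12(\|x\|^2-1).
$$

The function $g$ is an infimal convolution with $\psi$. It is convex, and its gradient is $\mathcal O(1/\epsilon)$-Lipschitz. It is $1$-Lipschitz in $s$, and $\nabla_wg$ is $1$-Lipschitz in $w$. If $(\xi,u)$ attains (4.6), then

$$
\nu:=\nabla g(x)=\nabla\psi(x-E(\xi,u)),\qquad (\xi,u)\text{ minimizes }\frac{\eta^2}\Lambda\Phi-\nu^TE\text{ over }\mathcal D\times\mathbb R_+^J. \tag{4.7}
$$

We also have

$$
0\le g(x)\le\eta^2/\Lambda+\tfrac12\|w\|^2+\|s\|. \tag{4.8}
$$

Thus $\mathcal X$ lies in the unit ball and contains the ball of radius $1/4$. Moreover, $h(x)\le-1/4$ when $\|x\|\le1/8$. For $x\in\mathcal X$, the bound $g(x)\le1/2$ gives $\|\nu_w\|\le1$ and $\|u\|_1\le\epsilon^{-2}$.

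**The oracle.** The *position* of column $U_i$ is $i$, and the position of $V_j$ is the index of $e_j$ in $\xi$. A query $q$ *detects* $U_i$ if $|U_i^Tq_w|>\tau\|q\|$. It detects $V_j$ if $|V_j^Tq_s|>\tau\|q\|$. Let $\operatorname{prog}(q)$ be the largest detected position, or $0$ if there is none.

For $p\ge1$, replace all columns of position greater than $p$ by zero. Denote the resulting objects by $U^p,V^p,E^p,g^p,h^p,\mathcal X^p$. The facts (4.7) and (4.8), and the consequences just listed, hold for them as well.

### 4.4. Three Key Lemmas

In the following lemmas, $U$ and $V$ are incoherent.

**Lemma 5 (Regularity).** The instance satisfies Assumptions 1 and 2. The active constraint gradients are linearly independent at every feasible point.

**Lemma 6 (Location of Stationary Points).** Every $\epsilon$-stationary point satisfies $U_N^Tw\ge3\epsilon$.

**Lemma 7 (Oracle Accuracy).** For every $q$, with $p=\operatorname{prog}(q)+1$,

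$$
\|\mathcal P_{\mathcal X^p}(q)-\mathcal P_{\mathcal X}(q)\|\le\delta_0:=3\kappa\sqrt{20(k+1)} .
$$

They are proved in Sections 5, 6 and 7.

**Proof of Theorem 2.** Let $\tilde{\mathcal P}(q)=\mathcal P_{\mathcal X^p}(q)/(1+4\delta_0)$ with $p=\operatorname{prog}(q)+1$. By Lemma 7, this point is a convex combination of $\mathcal P_{\mathcal X}(q)$ and a point of norm at most $1/4$. It therefore lies in $\mathcal X$ and is within $5\delta_0\le C\sqrt k\,\epsilon/\sigma$ of $\mathcal P_{\mathcal X}(q)$.

Draw the entries of $U$ and $V$ independently and uniformly from $\{\pm n_0^{-1/2}\}$. Since $2^H\le N-1$, we may assume that the algorithm makes queries $q_1,\dots,q_{N-1}$ and outputs $q_N$.

Consider a simulated run in which the answer to $q_i$ is computed by ignoring detections at positions $\ge i$. That answer depends only on $q_i$ and on columns of position at most $i$. Consequently $q_i$ is independent of all columns of position at least $i$.

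By Hoeffding's inequality, $q_i$ detects a given such column with probability at most $2e^{-n_0\tau^2/2}$. The same bound applies to the failure of incoherence for a given pair of columns. There are at most $8N^2$ events in all, and $N\le2^{H+2}$ with $H\le1/\epsilon$. Hence, with probability at least $9/10$, the matrices are incoherent and $\operatorname{prog}(q_i)<i$ for every $i\le N$.

On this event, the simulated run coincides with the true run, and $q_N$ does not detect $U_N$. By Lemma 6, every $\epsilon$-solution $q$ has $U_N^Tq_w\ge2\epsilon$ and $\|q\|\le2$, so it detects $U_N$. Thus $q_N$ is not an $\epsilon$-solution.

By averaging, some fixed incoherent pair $(U,V)$ makes the algorithm fail with probability at least $9/10$. Lemma 5 gives the remaining claims. ∎

## 5. Proof of the Dual Error Bound (Lemma 5)

### 5.1. Technical Lemmas

For $\xi\in\mathcal D$, let

$$
\varphi(\xi,s)=\min_{u\ge0}\Big\{\frac{\eta^2}\Lambda\Phi(\xi,u)+\mathcal H(s-\kappa Vu)\Big\}.
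$$

**Lemma 8.** Let $u$ and $u^0$ attain $\varphi(\xi,s)$ and $\varphi(\xi,0)$. Then $\kappa\|u-u^0\|\le6\|s\|$. If $\|s\|\le\epsilon$, then $\|u\|\le3\sigma_0$.

*Proof.* Put $v=\kappa Vu$ and $\nu=\nabla\mathcal H(s-v)$. Then $u$ minimizes $\frac{\eta^2}\Lambda\Phi(\xi,\cdot)-\kappa\nu^TV(\cdot)$.

We first bound the support of $u$. A loaded node has $a_j\ge1$, so at most $B$ nodes are loaded. If $u_j>0$ and $j$ is not loaded, optimality gives $V_j^T\nu=\eta^2/(2\Lambda\kappa)\ge\epsilon$. Since $\|\nu\|\le1$, incoherence allows at most $2\epsilon^{-2}$ such nodes. So $u$ and $u^0$ each have at most $3\epsilon^{-2}$ nonzero entries. It follows that

$$
\|Vu\|\ge\|u\|/2,\qquad\|V(u-u^0)\|\ge\|u-u^0\|/2.
$$

Now compare $u$ with $0$. The slope of $\Pi(\cdot,Y)$ is at least $-Y_+$, and $Y_j\le L^2$. Therefore

$$
-\nu^Tv\le\frac{\eta^2}\Lambda ML^2\sqrt B\,\|u\|\le CL^3\sigma_0^2\epsilon\,\|v\|\le\tfrac18\|v\|,
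$$

by (4.5). Substituting $\nu=(s-v)/\max\{\epsilon,\|s-v\|\}$ gives $\|v\|\le\|s\|+(\epsilon+\|s\|+\|v\|)/8$. That is,

$$
\|v\|\le(9\|s\|+\epsilon)/7. \tag{5.1}
$$

This proves the second claim.

Define $v^0$ and $\nu^0$ from $u^0$ in the same way. If $\|s\|>\epsilon/4$, then (5.1) gives $\|v-v^0\|\le3\|s\|$. If $\|s\|\le\epsilon/4$, then (5.1) shows that $\nu=(s-v)/\epsilon$ and $\nu^0=-v^0/\epsilon$. Adding the two optimality inequalities gives $(\nu-\nu^0)^T(v-v^0)\ge0$, so $\|v-v^0\|\le\|s\|$. In both cases $\kappa\|u-u^0\|\le6\|s\|$. ∎

**Lemma 9.** For all $w,s,t$, we have $\|\nabla_wg(w,s,t)-\nabla_wg(w,0,t)\|\le C\sigma_0\|s\|$.

*Proof.* The functions $\varphi(\cdot,s)$ and $\varphi(\cdot,0)$ are Lipschitz on $\mathcal D$. At almost every point of a segment, each has the same derivative along the segment as the smooth majorant obtained by freezing its minimizer $u$. By (4.4), Lemma 4(2) and Lemma 8, their difference is Lipschitz with constant

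$$
\frac{\eta^2}\Lambda\cdot5M\cdot\frac{6\|s\|}\kappa\le\frac{30\eta^2\|s\|}\kappa=:L_s .
$$

Let $\xi$ and $\xi^0$ be the minimizers in (4.6) for $(w,s)$ and $(w,0)$. The function $\varphi(\cdot,0)-\frac{\eta^2}4\|\cdot\|^2$ is convex. Comparing the two minimizers gives

$$
\frac{\eta^2}4\|\xi-\xi^0\|^2+\frac12\|\eta U(\xi-\xi^0)\|^2\le L_s\|\xi-\xi^0\|.
$$

Hence $\|\eta U(\xi-\xi^0)\|\le\sqrt2L_s/\eta\le C\sigma_0\|s\|$. By (4.7), this is the claim. ∎

### 5.2. The Perturbation Bound

**Proof of Lemma 5.** Assumption 1 follows from the definition of $f$ and from (4.8).

Write $v=(w,t)$ for the variables other than $s$. If $h(v,s)=0$ and $\|s\|\le1/8$, convexity gives $\nabla_vh(v,s)^Tv\ge-h(0,s)\ge1/4$. Thus

$$
\|\nabla_vh(v,s)\|\ge1/4. \tag{5.2}
$$

The rows of $A$ involve only $s$, so (5.2) proves linear independence.

Fix $y$ and $\|z\|\le2$. Write $x(y,z)=(v,s)$ and $x(z)=(v^*,0)$. If $\|s\|>1/8$, these points are within $2\le16\|s\|$ of each other. So assume $\|s\|\le1/8$.

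Let $Q(v)=f(v)+\frac32\|v-z_v\|^2$. The points $v$ and $v^*$ minimize $Q$ subject to $h(\cdot,s)\le0$ and $h(\cdot,0)\le0$, respectively. Their multipliers $\lambda,\lambda^*$ satisfy

$$
\nabla Q(v)+\lambda\nabla_vh(v,s)=0,\qquad\nabla Q(v^*)+\lambda^*\nabla_vh(v^*,0)=0 .
$$

Since $\|\nabla Q\|\le10$ at these points, (5.2) gives $\lambda,\lambda^*\le40$. Subtract the two equations, and apply (5.2) at the point with the larger multiplier. With Lemma 9 and the $2$-Lipschitz continuity of $\nabla_vh$ in $v$, this yields

$$
|\lambda-\lambda^*|\le C(\|v-v^*\|+\sigma_0\|s\|).
$$

Put $\Delta h=h(\cdot,s)-h(\cdot,0)$. Then $|\Delta h|\le2\|s\|$, and $\Delta h$ is $C\sigma_0\|s\|$-Lipschitz by Lemma 9. Both Lagrangians are $2$-strongly convex. Adding their optimality inequalities gives

$$
\begin{aligned}
2\|v-v^*\|^2&\le\lambda h(v^*,s)+\lambda^*h(v,0)\le\lambda\,\Delta h(v^*)-\lambda^*\Delta h(v)\\
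&\le2\|s\|\,|\lambda-\lambda^*|+C\sigma_0\|s\|\,\|v-v^*\|.
\end{aligned}
$$

Hence $\|x(y,z)-x(z)\|\le C'\sigma_0\|s\|$, with an absolute constant $C'\ge16$ that does not depend on $c_1$ or $c_2$. Take $c_1=1/C'$. ∎

## 6. Proof of the Location of Stationary Points (Lemma 6)

**Lemma 10.** Let $\xi\in\mathcal D$, let $u\ge0$ with $\|u\|\le3\sigma_0$, and let $\|\vartheta\|_\infty\le1/2$. Suppose that

$$
(\nabla_\xi F(\xi,u)+\vartheta)^T(\xi'-\xi)\ge0\qquad\text{for all }\xi'\in\mathcal D. \tag{6.1}
$$

Then $\xi_N=L$.

*Proof.* We first show that $\|\xi\|_1<B$. Taking $\xi'=0$ and using Lemma 4(2) gives

$$
\tfrac12\|\xi\|_1+\tfrac15\sum_j\gamma_jL_j\le\nabla\Gamma^T\xi .
$$

A fully loaded node with $u_j\le1/2$ has $\gamma_j\ge5M_0$, and at most $36\sigma_0^2$ nodes have $u_j>1/2$. By Lemma 4(3),

$$
\|\xi\|_1\le4M_0L^2(1+36\sigma_0^2)<B .
$$

We may therefore increase $e_j$ whenever $\hat e_j<1$. We may increase $a_j$ whenever $\hat a_j<1=\hat a_{{\rm parent}(j)}$. Write $G(e_j)$ and $G(a_j)$ for the gates of these variables. In the two cases, (6.1), (4.1) and (4.4) give, respectively,

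$$
5G(e_j)+\gamma_j\le\tfrac32,\qquad 5G(a_j)\le\tfrac32+2\gamma_j . \tag{6.2}
$$

Call $j$ *enabled* if its parent has $\hat a=1$ and, when $j$ is a right child, its sibling has $\hat e=1$. We claim that every enabled node has $\hat e_j=1$, and we use induction from the leaves upward.

Suppose $j$ is enabled and $\hat e_j<1$. The first inequality in (6.2) gives $\gamma_j\le3/2$. Since $G(a_j)=1$, the second inequality cannot hold, so $\hat a_j=1$.

If $j$ is a leaf, then $G(e_j)=1$. Otherwise its left child is enabled, and by induction has $\hat e=1$. Its right child is then enabled and also has $\hat e=1$, so again $G(e_j)=1$. This contradicts the first inequality in (6.2) and proves the claim.

The left child of the root is enabled. By the claim, so is the right child, and its exit variable is $\xi_N$. ∎

**Proof of Lemma 6.** Let $x=(w,s,t)$ be $\epsilon$-stationary, and take $\xi,u,\nu$ from (4.7). Since $\|s\|\le\epsilon$, Lemma 8 gives $\|u\|\le3\sigma_0$.

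Multiply the stationarity condition by $2$. There is $\lambda\ge0$ with $\lambda h(x)=0$ such that

$$
|1+\lambda t|\le2\epsilon,\qquad\|\lambda(w+\nu_w)-\tfrac32w\|\le2\epsilon .
$$

Because $|t|\le1$, we have $\lambda\ge1-2\epsilon$, $t<0$ and $h(x)=0$. Substituting $w=\nu_w+\eta U\xi$ gives

$$
\Big\|\nu_w-\frac{3-2\lambda}{4\lambda-3}\,\eta U\xi\Big\|\le5\epsilon. \tag{6.3}
$$

The fraction is at most $2$ in absolute value. Also $\|\eta U\xi\|^2\le\eta^2(L^2B+\tau B^2)\le C\epsilon$ by (4.5). Thus $\|w\|^2\le C\epsilon$, and (4.8) gives $g(x)\le C\epsilon$.

The equation $h(x)=0$ now implies $t^2\ge1-C\epsilon$, so $|\lambda-1|\le C\epsilon$. By (6.3),

$$
\|\nu_w-\eta U\xi\|\le5\epsilon+C\epsilon^{3/2}\le6\epsilon .
$$

The optimality of $\xi$ in (4.7) is condition (6.1) with $\vartheta=\Lambda\xi-(\Lambda/\eta)U^T\nu_w$. By incoherence,

$$
\|\vartheta\|_\infty\le\Lambda\tau B+6\epsilon\Lambda/\eta\le1/2 .
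$$

Lemma 10 gives $\xi_N=L$. Therefore $U_N^Tw\ge2\eta(L-\tau B)-6\epsilon\ge3\epsilon$. ∎

## 7. Proof of the Oracle Accuracy (Lemma 7)

If $p\ge N$, there is nothing to prove. Otherwise let $x=\mathcal P_{\mathcal X^p}(q)$, and take $\xi,u,\nu$ from (4.7) for $g^p$. There is $\lambda\ge0$ with

$$
q-x=\lambda(x+\nu),\qquad\lambda h^p(x)=0 .
$$

Put $\bar\lambda=\lambda/(1+\lambda)$ and $q'=q/(1+\lambda)=x+\bar\lambda\nu$. Then $\|q'\|\le3$, regardless of the size of $q$, and

$$
q'_w-\eta U^p\xi=(1+\bar\lambda)\nu_w,\qquad q'_s-\kappa V^pu=\big(\bar\lambda+\max\{\epsilon,\|s-\kappa V^pu\|\}\big)\nu_s. \tag{7.1}
$$

### 7.1. The Concealed Part Is Small

Call $j$ *open* if $V_j$ has position greater than $p$. For an open node, $u_j$ minimizes $M\Pi(\cdot,Y_j)+\frac12(\cdot)$. Thus

$$
u_j=\theta\big(Y_j-\tfrac1{2M}\big)\le1,\qquad\gamma_j\le\tfrac12 . \tag{7.2}
$$

We first show that $\hat\xi_i\le1/2$ for all $i\ge p$. Suppose $\hat\xi_i>1/2$ for some such $i$, so that $\xi_i>1$. By (4.1) and (4.4),

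$$
\partial_i\Phi\ge1-5-C_\Gamma\xi_i-M+\Lambda\xi_i>0 .
$$

The term $-\nu^TE^p$ in (4.7) does not involve $\xi_i$ if $i>p$. If $i=p$, then $q$ does not detect $U_p$, and (7.1) gives

$$
(1+\bar\lambda)U_p^T\nu_w\le3\tau-\eta\xi_p+\eta\tau B<0 .
$$

In either case the objective in (4.7) has a positive derivative in $\xi_i$. Lowering all these normalized coordinates to $1/2$ preserves membership in $\mathcal D$, because descendants come later in the order. This is a feasible descent direction, a contradiction.

Consequently $G_i=0$ and $\partial_i\Gamma=0$ for all $i>p$. If such a variable occurs in $Y_j$, then $j$ is open. By (7.2) and (4.4), we get $\partial_i\Phi\ge1/2$ for $i>p$. Setting all these variables to zero is feasible, so

$$
\xi_i=0\qquad\text{for all }i>p .
$$

If an open node has $u_j>0$, it is loaded, so $a_j>0$. Then $a_j$ has index at most $p$ while $e_j$ has index greater than $p$. All such nodes lie on one root-to-leaf path. By Lemma 4(1), there are at most $10(k+1)$ of them. Hence $\Delta:=(E-E^p)(\xi,u)$ satisfies

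$$
\|\Delta\|\le\delta_1:=\kappa\sqrt{20(k+1)}=\delta_0/3. \tag{7.3}
$$

### 7.2. Comparison of the Two Projections

The query detects no column of position greater than $p$. By (7.1), incoherence, and the bounds $\|\xi\|_1,\|u\|_1\le\epsilon^{-2}$, each such column has inner product at most $2\tau\epsilon^{-3}$ in absolute value with the corresponding blocks of $\nu$ and of $x=q'-\bar\lambda\nu$. Therefore, whenever $\xi'\in\mathcal D$ and $\|u'\|_1\le\epsilon^{-2}$,

$$
|\nu^T(E-E^p)(\xi',u')|,\ \ |x^T(E-E^p)(\xi',u')|\ \le\ 4\tau\epsilon^{-5}\le\delta_1^2. \tag{7.4}
$$

The last inequality uses $\kappa^2\ge\epsilon^3$.

Let $x^*=\mathcal P_{\mathcal X}(q)$ and $\varrho=\|x-x^*\|$. Write $q-x^*=\lambda^*\nabla h(x^*)$, with $\lambda^*\ge0$ and $\lambda^*h(x^*)=0$.

Evaluate (4.6) at $x^*$ with its own minimizer, and linearize $\psi$ at $x-E^p(\xi,u)$. By (4.7) for $g^p$ and by (7.4),

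$$
g(x^*)\ge g^p(x)+\nu^T(x^*-x)-\delta_1^2 .
$$

Since $h(x^*)\le0$, this gives $0\ge h^p(x)+(x+\nu)^T(x^*-x)+\frac12\varrho^2-\delta_1^2$. Multiplying by $\lambda$, we obtain

$$
(q-x)^T(x^*-x)\le\lambda\big(\delta_1^2-\tfrac12\varrho^2\big). \tag{7.5}
$$

Next let $x'=x+\Delta$. Using the pair $(\xi,u)$ in (4.6) shows that $g(x')\le g^p(x)$. By (7.3) and (7.4), $h(x')\le\frac32\delta_1^2$. Strong convexity of $h$ then gives

$$
(q-x^*)^T(x'-x^*)\le\lambda^*\big(\tfrac32\delta_1^2-\tfrac12\|x'-x^*\|^2\big). \tag{7.6}
$$

Finally, $q-x^*=\lambda(x+\nu)+(x-x^*)$, so $|(q-x^*)^T\Delta|\le2\lambda\delta_1^2+\varrho\delta_1$. Adding this estimate to (7.5) and (7.6) yields

$$
\varrho^2\le\lambda\big(3\delta_1^2-\tfrac12\varrho^2\big)+\lambda^*\big(\tfrac32\delta_1^2-\tfrac12\|x'-x^*\|^2\big)+\varrho\delta_1 .
$$

If $\varrho>3\delta_1$, then $\|x'-x^*\|>2\delta_1$ and both parentheses are negative. This forces $\varrho\le\delta_1$, a contradiction. Hence $\varrho\le3\delta_1=\delta_0$. ∎
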